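\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\P{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\hB}{\hat{\mathcal B}}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\conv}{Conv}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}

\title{Consistency of the Geometric Dirichlet Means algorithm:\\
counterexamples and an elementary proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the consistency theorem of Yurochkin and Nguyen for the Geometric
Dirichlet Means (GDM) algorithm with $K$ topics and Dirichlet parameter $\alpha$.
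The theorem cannot be proved at full strength, because both of its parts are
false. We give counterexamples, together with an elementary and self-contained
proof of a corrected statement. On an equilateral topic simplex, GDM with exact
k-means is consistent if $\alpha\le 10^{-4}K^{-3/2}$, whereas consistency fails
for $\alpha=16K^{-3/2}$ and large $K$. Thus the exponent $3/2$ is sharp. If k-means is
run for a fixed number of iterations from farthest-point seeds, consistency holds
for all $K$ and $\alpha$. For a fixed sample size and $\alpha\to0$, the algorithm
recovers exactly those topics that dominate some document.
\end{abstract}

\section{Introduction}
Geometric methods for topic modeling treat the topics of Latent Dirichlet
Allocation \citep{blei} as vertices of a polytope, to be located from a sample of
points inside it. The GDM algorithm of \citet{gdm} clusters the sample by k-means
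and pushes each centroid away from the center of the data. Their Theorem~1
asserts that the output converges in probability to the topics in two regimes:
\begin{itemize}
\item[(a)] the polytope is an equilateral simplex, $\alpha$ is fixed, and the
sample size $M$ tends to infinity;
\item[(b)] $M$ is fixed and $\alpha\to0$.
\end{itemize}

The published argument for (a) combines the consistency of k-means
\citep{pollard} with two lemmas. The first says that a density on a convex
polytope has a unique optimal partition. This fails for three cells in the
uniform square, since no three-point set is invariant under a quarter turn.
The second says that the optimal centroids of a symmetric Dirichlet law lie on
the corresponding medians of the simplex. It is justified by an appeal to
symmetry, and is used again by \citet[Lemma~1]{vlad}. The difficulty of the
theorem lies in this second lemma, since a symmetric objective need not have a
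symmetric minimizer. For the uniform triangle, \citet{dettmann} compute the three
centroids after assuming a reflection symmetry. The Gaussian analogue is a
conjecture of \citet{tarpey}, whose three-point case was recently settled, with
computer assistance, by \citet{gou}.

The second lemma turns out to be false as well. Informally, if $s=K\alpha$ is
small, then a fraction of order $s^2$ of the documents mix three topics in nearly
equal amounts. When $K$ is large, these documents are closer to the center of the
simplex than to any vertex. Moving one centroid to the center gains an amount of
order $s^2$ and loses at most $1/K$. The two effects balance at
$\alpha\asymp K^{-3/2}$.

Our results are as follows. (i) We prove (a) for $\alpha\le10^{-4}K^{-3/2}$, with
almost sure convergence. (ii) We disprove (a) for $\alpha=\lambda K^{-3/2}$, for
each $\lambda\ge16$ and all large $K$. (iii) We prove (a) for all $K$ and $\alpha$
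for a seeded implementation of the k-means step. (iv) We compute the limiting
probability of success in (b), which is less than one. The positive results need
only the beta marginals of the Dirichlet law and the law of large numbers. One
pointwise inequality, which reduces a problem about $K$ centers to a problem about
a single center, takes the place of the theory of Voronoi tessellations.

Several of the ideas have earlier sources. The pointwise inequality is weak
duality for the k-median linear program, which certifies clusterings in
\citet{nellore} and \citet{awasthi}. It is applied to a continuous law in
\citet[Lemma~1]{gou}, the work closest to ours in method. Our local estimate is a
margin argument of the kind studied by \citet{levrard}. The passage from sample to
population is the compact case of the argument of \citet{pollard}, and the
treatment of the extension radii follows \citet{gdm}. Farthest-point seeding is due
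to \citet{gonzalez}, and \citet{cosac} use farthest documents to locate topics.
Placing points at the origin in order to beat a regular simplex appears, for a
different objective, in \citet{steiner}.

Section~\ref{bg} fixes the model and the algorithm, Section~\ref{main} states the
results, and Section~\ref{dis} describes their limits. All proofs are in the
\hyperref[supp]{Supplement}.

\section{Background on Geometric Dirichlet Means}\label{bg}
Let $K\ge2$, let $\cB=\{\beta_1,\dots,\beta_K\}$ be a set of $K$ distinct topics in
the vocabulary simplex $\Delta^{V-1}$, and put $B=\conv(\cB)$. As in the original
theorem, the data are the noiseless, equally weighted points
\[
p_m=\sum_{k=1}^K\theta_{mk}\beta_k,\qquad
\theta_m\stackrel{iid}{\sim}\Dir_K(\alpha),\qquad m=1,\dots,M.
\]
We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the Hausdorff distance
between finite sets, and $y_+=\max(y,0)$.

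\paragraph{The algorithm.}
GDM computes the mean $C$ of the data and k-means centroids
$\hat\mu_1,\dots,\hat\mu_K$, and assigns each $p_m$ to a nearest centroid. With the
default extension parameters it then forms
\begin{equation}\label{gdm}
\tilde\beta_k=C+R_k\frac{\hat\mu_k-C}{\|\hat\mu_k-C\|},\qquad
R_k=\max_{m\text{ in cluster }k}\|p_m-C\|.
\end{equation}
(If this is undefined, set $\tilde\beta_k=C$.) The estimate $\hat\beta_k$ is
obtained by \emph{thresholding}: negative entries of $\tilde\beta_k$ are set to zero
and the vector is rescaled to sum to one. Thresholding is continuous and fixes
$\Delta^{V-1}$. Put $\hB=\{\hat\beta_1,\dots,\hat\beta_K\}$. We consider two
versions of the clustering step.
\begin{itemize}
\item In \emph{exact GDM} the centroids globally minimize
$\sum_m\min_k\|p_m-\hat\mu_k\|^2$. This is the version analyzed in the proof of
\citet{gdm}.
\item In \emph{seeded GDM} the first seed is a data point farthest from $C$, and
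each of the other $K-1$ seeds is a data point farthest from the set of earlier
seeds. One then performs any fixed number of Lloyd iterations, each of which
replaces every center by the mean of its cluster.
\end{itemize}

\paragraph{Barycentric coordinates.}
Let $\Delta\subset\mathbb R^K$ be the standard simplex, with vertices $e_k$ and
center $c$, and put $\sigma=\|e_k-c\|^2=1-1/K$. If $B$ is an equilateral simplex,
then $\theta\mapsto\sum_k\theta_k\beta_k$ is a similarity between the affine hulls
of $\Delta$ and $B$. All steps before thresholding commute with similarities, so in
this case we analyze them with $p_m=\theta_m$ and $\beta_k=e_k$.

For a single draw $\theta\sim\Dir_K(\alpha)$, with coordinates $\theta_k$, let $Z$ be
the index of the largest coordinate, and put
\[
g_k=\theta_k-\max_{j\ne k}\theta_j,\qquad g=g_Z,\qquad
w=1-\theta_Z-\max_{j\ne Z}\theta_j .
\]
Thus $g$ is the gap between the two largest coordinates and $w$ is the sum of the
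others. By symmetry, there is a $t\in(0,1)$ such that
\begin{equation}\label{nu}
\nu_k:=\E[\theta\mid Z=k]=c+t(e_k-c),\qquad
\|\theta-\nu_k\|^2=\|\theta\|^2-2t\theta_k+t^2-\frac{(1-t)^2}{K}.
\end{equation}
In particular, $\nu_Z$ is the nearest of these points to $\theta$. Throughout,
$s=K\alpha$ and $\lambda=\alpha K^{3/2}$, so that $s^2=\lambda^2/K$.

\section{Geometric analysis of the algorithm}\label{main}
\subsection{Optimal centroids of the Dirichlet distribution}
On an equilateral simplex, exact GDM is governed by the following population
problem.

\begin{problem}\label{prob}
For $\theta\sim\Dir_K(\alpha)$, minimize $D(\mu)=\E\min_k\|\theta-\mu_k\|^2$ over
$\mu=(\mu_1,\dots,\mu_K)$ with all $\mu_k\in\Delta$.
\end{problem}

We need a few estimates for the Dirichlet law.

\begin{lem}\label{tails}
Suppose $s\le1$. Then:
\begin{itemize}
\item[(i)] each $\theta_k$ has density at most $\alpha/(x(1-x))$ at $x\in(0,1)$;
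\item[(ii)] $\E(1-\theta_Z)\le1-t\le s$ and $\E w\le s^2$;
\item[(iii)] $\P(\theta_Z\le y)\le6s^2y^2$ for $0\le y\le1/2$;
\item[(iv)] $\P(|g_k|\le y)\le(55\alpha+6s^2)y$ for $0\le y\le1/4$.
\end{itemize}
\end{lem}

The next two lemmas locate the scale at which the centroids leave the medians.

\begin{lem}\label{good}
If $\lambda\le10^{-4}$, then $\nu=(\nu_1,\dots,\nu_K)$ is the only minimizer of
Problem~\ref{prob}, up to order.
\end{lem}

\begin{lem}\label{bad}
Fix $\lambda\ge16$ and let $\alpha=\lambda K^{-3/2}$. For all sufficiently large
$K$, no minimizer of Problem~\ref{prob} has the form $\mu_k=c+r_k(e_k-c)$,
$k=1,\dots,K$, with real numbers $r_k$.
\end{lem}

It matters that the $r_k$ may differ. The extension step \eqref{gdm} discards the
distance from a centroid to the center, so showing that $\nu$ is not optimal would
not by itself disprove consistency.

\subsection{Consistency and inconsistency of Geometric Dirichlet Means}
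\begin{thm}\label{pos}
Consider the model of Section~\ref{bg}.
\begin{itemize}
\item[(a)] Let $B$ be an equilateral simplex, fix $\alpha$, and let $M\to\infty$.
Then $d_H(\hB,\cB)\to0$ almost surely for exact GDM if
$\alpha\le10^{-4}K^{-3/2}$, and for seeded GDM for every $\alpha>0$.
\item[(b)] Let $B$ be arbitrary, fix $M\ge K$, and let $\alpha\to0$. Write $Z_m$ for
the index of the largest coordinate of the $m$th draw. For exact GDM,
$d_H(\hB,\{\beta_{Z_1},\dots,\beta_{Z_M}\})\to0$ in probability. Consequently, if
$0<\epsilon<\min_{k\ne l}\|\beta_k-\beta_l\|$, then
\[
\P\bigl(d_H(\hB,\cB)\le\epsilon\bigr)\longrightarrow
\pi_{M,K}:=\sum_{j=0}^K(-1)^j\binom Kj\Bigl(1-\frac jK\Bigr)^M .
\]
\end{itemize}
\end{thm}

The number $\pi_{M,K}$ is the probability that $M$ independent uniform labels take
all $K$ values, so
\[
(1-1/K)^M\le1-\pi_{M,K}\le K(1-1/K)^M .
\]
Hence the original claim (b) is false. It becomes true after conditioning on
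every label appearing, or if one lets $M\to\infty$ after $\alpha\to0$. The next
theorem disproves the original claim (a).

\begin{thm}\label{neg}
Fix $\lambda\ge16$, let $K$ be sufficiently large, and put
$\alpha=\lambda K^{-3/2}$. Let $B$ be any equilateral simplex whose vertices have
positive entries, for instance $V=K$ and $\beta_k=(e_k+c)/2$. Then exact GDM
satisfies
\[
\liminf_{M\to\infty}d_H(\hB,\cB)>0\quad\text{almost surely}.
\]
In particular, its output does not converge to the topics in probability.
\end{thm}

\section{Discussion}\label{dis}
Theorems~\ref{pos} and~\ref{neg} show that, as $\alpha$ increases from zero, the
consistency of exact GDM first fails at order $K^{-3/2}$. We have not optimized the
constants. We also do not decide the exact version at the remaining parameter
values, which include $\alpha=1$ and the setting $K=5$, $\alpha=0.1$ used in the
simulations of \citet{gdm}. Theorem~\ref{neg} gives neither an explicit $K$ nor the
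size of the error, and it does not conflict with those simulations.

The seeded version covers the whole parameter range of the original claim (a), but
it is a different estimator. Its proof is easy because the seeds are already
consistent in the noiseless model, and a fixed number of Lloyd iterations keeps the
limiting centers on the medians. We make no claim about iterating to convergence,
or about documents of finite length.

\appendix
\section{Supplementary material}\label{supp}
\subsection{Proofs of the lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{tails}}]
(i) For $0<\gamma\le1$ we have $\int_0^1x^{\alpha-1}(1-x)^{\gamma-1}dx\ge1/\alpha$.
So the $\Beta(\alpha,\gamma)$ density is at most $\alpha/(x(1-x))$. This applies to
$b:=\theta_1\sim\Beta(\alpha,s-\alpha)$. For $K\ge3$ it also applies to
$b':=\theta_2/(1-\theta_1)\sim\Beta(\alpha,s-2\alpha)$, which is independent of $b$.

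(ii) and (iii). Since $\theta_Z\ge\|\theta\|^2$,
\[
\sigma(1-t)=\E(1-\theta_Z)\le1-\E\|\theta\|^2=\frac{\sigma s}{s+1}.
\]
The other two claims are trivial for $K=2$. For $K\ge3$, insert the identity
$1=\sum_{i\ne j}\theta_i\theta_j/(1-\theta_i)$ and use symmetry. As
$w\le1-\theta_1-\theta_2=(1-b)(1-b')$, we get
$\E w\le K^2\,\E[b(1-b)]\,\E[b'(1-b')]\le s^2$. In the same way, substituting
$x=b$ and $x'=(1-b)b'$ and then rescaling by $y\le1/2$,
\begin{align*}
\P(\theta_Z\le y)&\le K^2\,\E\bigl[bb';\ b\le y,\ (1-b)b'\le y\bigr]
\le s^2\int_0^y\!\!\int_0^y\frac{dx\,dx'}{(1-x)(1-x-x')}\\
&\le s^2y^2\int_0^1\!\!\int_0^1\frac{4\,dx\,dx'}{2-x-x'}=(8\log2)s^2y^2\le6s^2y^2 .
\end{align*}

(iv) Write $g_1=b-(1-b)N$, where $N$ is the largest coordinate of a
$\Dir_{K-1}(\alpha)$ vector independent of $b$ (and $N=1$ if $K=2$). By (iii),
\[
\P(N<2y)\le24s^2y^2\le6s^2y,\qquad
\E(1/N)\le2+\int_2^\infty6s^2z^{-2}dz\le5 .
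\]
Given $N\ge2y$, the event $|g_1|\le y$ confines $b$ to the interval with endpoints
$(N\pm y)/(1+N)$. On this interval $b\ge N/(2(1+N))$ and $1-b\ge3/8$. By (i), the
conditional probability is at most $\alpha\cdot(4y/N)\cdot(8/3)\le11\alpha y/N$.
Averaging over $N$ proves (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{good}}]
Note that $s\le\lambda$, $\alpha\le\lambda/K$ and $s^2\le\lambda/K$. Define
\[
u=\|\theta-\nu_Z\|^2+\tfrac12tg,\qquad
\Phi(x)=\E\bigl(u-\|\theta-x\|^2\bigr)_+\quad(x\in\Delta).
\]
The pointwise inequality
$\min_k\|\theta-\mu_k\|^2\ge u-\sum_k(u-\|\theta-\mu_k\|^2)_+$ gives
\begin{equation}\label{dual}
D(\mu)\ge\E u-\sum_{k=1}^K\Phi(\mu_k).
\end{equation}
By \eqref{nu}, $\psi_k:=u-\|\theta-\nu_k\|^2=\frac12tg-2t(\theta_Z-\theta_k)$. If
$Z\ne k$, then $\theta_Z-\theta_k=|g_k|\ge g$. So, almost surely,
\begin{equation}\label{psi}
\psi_k>0\iff Z=k,\qquad\text{and}\qquad|\psi_k|\ge\tfrac12t|g_k| .
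\end{equation}
Thus $\Phi(\nu_k)=\E(tg)/(2K)$ for every $k$, and \eqref{dual} is an equality at
$\mu=\nu$. It suffices to show that $\Phi(x)\ge\Phi(\nu_1)$ forces
$x\in\{\nu_1,\dots,\nu_K\}$. Indeed, by \eqref{dual} a minimizer then uses only these
points, and omitting $\nu_k$ strictly increases the error on $\{Z=k\}$. So let
$x\in\Delta$ satisfy $\Phi(x)\ge\Phi(\nu_1)$.

\emph{Step 1: $x$ is close to some $\nu_k$.} By \eqref{nu}, the inequality
$t^2\le t$ and the identity $1-2\theta_Z=w-g$,
\begin{align*}
u-\|\theta-x\|^2&\le2\langle x,\theta\rangle-\|x\|^2-\tfrac12tg+w\\
&\le tg\bigl(\tfrac12-\|x-e_Z\|^2\bigr)+2(1-tg)x_Z+2\sum_{j\ne Z}x_j\theta_j+w .
\end{align*}
Since $1-g\le2(1-\theta_Z)$, Lemma~\ref{tails}(ii) gives $\E(1-tg)\le3s$. The last
three terms above are nonnegative. By symmetry and $\sum_jx_j=1$, their means are at
most $6s/K$, $2s/K$ and $s^2$. Therefore
\[
\frac{1-3s}{2}\le K\Phi(\nu_1)\le K\Phi(x)
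\le\sum_k\bigl(\tfrac12-\|x-e_k\|^2\bigr)_++8s+Ks^2 .
\]
The vertices are $\sqrt2$ apart, so at most one term of the sum is nonzero. Hence
$\|x-e_k\|^2\le11\lambda$ for some $k$. Since $\|e_k-\nu_k\|\le1-t\le\lambda$, we
obtain $\delta:=\|x-\nu_k\|\le\sqrt{11\lambda}+\lambda\le t/24$.

\emph{Step 2: $x=\nu_k$.} Put $\xi=\|\theta-\nu_k\|^2-\|\theta-x\|^2$. Then
$|\xi|\le3\delta$, because $\Delta$ has diameter $\sqrt2$. Also
$\E[\xi;Z=k]=-\delta^2/K$, because $\nu_k$ is the conditional mean. Take expectations
in
\[
(\psi_k+\xi)_+\le(\psi_k)_++\xi\,\one_{\{\psi_k>0\}}+(|\xi|-|\psi_k|)_+ .
\]
By \eqref{psi} and Lemma~\ref{tails}(iv), which applies since $6\delta/t\le1/4$,
\[
0\le\Phi(x)-\Phi(\nu_k)
\le-\frac{\delta^2}K+\frac t2\int_0^{6\delta/t}\P(|g_k|\le y)\,dy
\le-\frac{\delta^2}K\Bigl(1-\frac{9\cdot61\lambda}{t}\Bigr).
\]
The last factor is positive, so $\delta=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{bad}}]
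Suppose such minimizers exist for infinitely many $K$. All limits are taken along
these $K$. We have $s\to0$, and so $t\to1$ by Lemma~\ref{tails}(ii). Since
$\mu_k\in\Delta$, we have $-1/(K-1)\le r_k\le1$. By symmetry we may assume
$r_1\ge\dots\ge r_K=:a$. Put
\[
f_k=\|\theta-c\|^2-\|\theta-\mu_k\|^2=2r_k(\theta_k-1/K)-\sigma r_k^2,\qquad
F=\max_kf_k,
\]
and let $A_k=\{f_k=F\}$ and $q_k=\P(A_k)$. Minimizing $D$ is the same as maximizing
$\E F$. At a minimizer the centers are distinct, $q_k>0$, and
$\mu_k=\E[\theta\mid A_k]$. Otherwise $D$ could be lowered by relocating a redundant
center, or by moving a center to the mean of its cell.

The $k$th coordinate of the identity $\sum_lq_l(\mu_l-c)=0$ shows that $q_kr_k=\rho$
does not depend on $k$. Comparison with $\nu$ gives
\[
t^2\le\frac{\E F}{\sigma}=\sum_kq_kr_k^2=(K\rho)\Bigl(\frac1K\sum_kr_k\Bigr).
\]
If $\rho\le0$, the sum $\sum_kq_kr_k^2$ is at most $(K-1)^{-2}$. So for large $K$ we
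have $\rho>0$, and all $r_k$ are positive. Both factors on the right lie in $(0,1]$,
hence both tend to $1$. We conclude that
\begin{equation}\label{basic}
Kaq_K\to1,\qquad r_1\to1,\qquad r_2\to1,\qquad q_1=\min_kq_k\le1/K .
\end{equation}

\emph{Step 1: $\liminf a>0$.} If $\theta_Z>\frac12+\frac1{2K}$, then $f_Z>0$. On
$A_K$ this forces $f_K>0$, and so $\theta_K>a/2$. By Lemma~\ref{tails}(i) and (iii),
\begin{align*}
q_K&\le\P(\theta_Z\le\tfrac12)+K\,\P\bigl(\tfrac12<\theta_1\le\tfrac12+\tfrac1{2K}\bigr)
+\P(\theta_K>\tfrac12)+\P(\tfrac a2<\theta_K\le\tfrac12)\\
&\le\tfrac32s^2+3\alpha+\frac1K+\frac{2\alpha}a .
\end{align*}
Multiplying by $Ka$ and using \eqref{basic} gives
$\liminf a\ge1/(1+\frac32\lambda^2)$.

\emph{Step 2: $a\to1$.} Otherwise pass to a subsequence with $a\to a_0\in(0,1)$.
Coordinates $1$ and $K$ of $\mu_2$ are equal, so $\E[\theta_1;A_2]=\E[\theta_K;A_2]$.
For $j\in\{1,K\}$, let $\P_j$ have density $\theta_2\theta_j/\E(\theta_2\theta_j)$
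with respect to $\P$. The two normalizing constants agree, so
\begin{equation}\label{balance}
\E_1\bigl[\one_{A_2}/\theta_2\bigr]=\E_K\bigl[\one_{A_2}/\theta_2\bigr].
\end{equation}
The integrands are bounded uniformly for large $K$, because $f_2\ge f_K$ implies
$2\theta_2\ge\sigma(r_2^2-a^2)$.

The law $\P_j$ is Dirichlet, with parameters $2$ and $j$ raised to $1+\alpha$. Under
it, $y:=\theta_2\sim\Beta(1+\alpha,1+s-\alpha)$ is asymptotically uniform on $[0,1]$,
and $\E_j(1-\theta_2-\theta_j)\le s\to0$. So, up to errors whose maximum over all
indices tends to zero in $\P_j$-probability,
\[
f_2=2y-1,\qquad f_j=2r_j(1-y)-r_j^2,\qquad f_l=-r_l^2\quad(l\ne2,j).
\]
To the same accuracy, $f_2-\max_{l\ne2}f_l$ equals
\[
2y-1-\max(1-2y,\,-a_0^2)\quad\text{if }j=1,\qquad
2y-1-2a_0(1-y)+a_0^2\quad\text{if }j=K .
\]
These are continuous, strictly increasing functions of $y$, with respective zeros
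\[
y_1=\frac12,\qquad y_*=\frac12+\frac{a_0(1-a_0)}{2(1+a_0)}\in\Bigl(\frac12,1\Bigr).
\]
Hence the two sides of \eqref{balance} tend to $\int_{y_1}^1dy/y$ and
$\int_{y_*}^1dy/y$. These limits differ, which is a contradiction.

\emph{Step 3: moving $\mu_1$ to $c$ lowers $D$.} This move replaces $F$ by
$F'=\max(0,f_2,\dots,f_K)$. As $F\le1$, we have $F'\ge F_+-\one_{A_1}$. On
$\{\theta_Z\le2/5\}$, Step 2 gives $F\le4/5-\sigma a^2=-1/5+o(1)$. By \eqref{basic},
\[
\E F'-\E F\ge\E(-F)_+-q_1\ge\bigl(\tfrac15-o(1)\bigr)\,\P(\theta_Z\le\tfrac25)-\frac1K .
\]
Let $\mathbb Q$ have density proportional to $\theta_1\theta_2\theta_3$ with respect
to $\P$. It is Dirichlet with the first three parameters raised to $1+\alpha$. Under
$\mathbb Q$, the vector $(\theta_1,\theta_2,\theta_3)$ tends in law to the uniform
distribution on the standard triangle, and the sum of the other coordinates tends to
zero. The part of the triangle where all coordinates are at most $2/5$ is a triangle
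with sides five times shorter. So $\mathbb Q(\theta_Z\le2/5)\to1/25$. The sum of
$\theta_i\theta_j\theta_l$ over ordered triples of distinct indices is at most $1$,
whence
\[
\P(\theta_Z\le\tfrac25)\ge\frac{K(K-1)(K-2)\,\alpha^3}{s(s+1)(s+2)}\,
\mathbb Q(\theta_Z\le\tfrac25)=\bigl(\tfrac1{50}+o(1)\bigr)s^2 .
\]
Thus $\liminf K(\E F'-\E F)\ge\lambda^2/250-1>0$, contradicting optimality.
\end{proof}

\subsection{Proof of Theorem~\ref{pos}}
\begin{proof}
(a) Work in barycentric coordinates, on the almost sure event that the empirical law
of the sample converges weakly to $\Dir_K(\alpha)$. On this event $C\to c$ and the
sample sequence is dense in $\Delta$. We first show that, for some $r>0$ and after a
relabeling that may depend on $M$,
\begin{equation}\label{conv}
\hat\mu_k\to c+r(e_k-c),\qquad k=1,\dots,K .
\end{equation}

\emph{Exact GDM.} The functions $\mu\mapsto M^{-1}\sum_m\min_k\|p_m-\mu_k\|^2$ have a
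common Lipschitz constant on the compact set $\Delta\times\dots\times\Delta$. They
converge pointwise to $D$, hence uniformly. The centroids lie in $\Delta$, being means
of data points. So, for every $\alpha$,
\begin{equation}\label{limit}
\text{every limit point of }(\hat\mu_1,\dots,\hat\mu_K)\text{ minimizes }D .
\end{equation}
Lemma~\ref{good} now gives \eqref{conv} with $r=t$.

\emph{Seeded GDM.} The points of $\Delta$ farthest from $c$ are the vertices. The
points farthest from a nonempty proper subset of the vertices are the remaining
vertices, since only pairs of vertices attain the diameter. By density of the sample
and induction, the seeds approach $K$ distinct vertices. Thus they satisfy
\eqref{conv} with $r=1$. Suppose now that the current centers satisfy \eqref{conv}.
For each $\eta>0$ and all large $M$, the nearest center to a point $\theta$ with
$g>\eta$ is the one with index $Z$. As $\P(g\le\eta)\to0$ when $\eta\to0$, the cluster
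means converge to $\E[\theta\mid Z=k]=\nu_k$. So \eqref{conv} holds after each Lloyd
iteration, with $r=t$.

In both versions, \eqref{conv} implies that for large $M$ all data in a fixed
neighborhood of $e_k$ belong to cluster $k$. These data come arbitrarily close to
$e_k$, and no point of $\Delta$ is farther from $c$ than $e_k$. Hence
$R_k\to\|e_k-c\|$, and \eqref{gdm} gives $\tilde\beta_k\to e_k$. In the original
coordinates, continuity of thresholding gives $\hat\beta_k\to\beta_k$.

(b) Let $h=\max_m\|p_m-\beta_{Z_m}\|$. By Lemma~\ref{tails}(ii), $h\to0$ in
probability. The centers $\beta_1,\dots,\beta_K$ have k-means cost at most $Mh^2$. The
optimal cost is no larger, so each $p_m$ is within $\sqrt M h$ of its centroid. Almost
surely the $M\ge K$ data points are distinct, and then no optimal cluster is empty. By
\eqref{gdm},
\[
\|\tilde\beta_k-\hat\mu_k\|\le\bigl|R_k-\|\hat\mu_k-C\|\bigr|\le\sqrt M h .
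\]
So $\|\tilde\beta_k-\beta_{Z_m}\|\le(1+2\sqrt M)h$ whenever $m$ is in cluster $k$.
Together with continuity of thresholding, this proves the first assertion.

The labels $Z_m$ are independent and uniform for every $\alpha$. With probability
$\pi_{M,K}$, the set $\{\beta_{Z_1},\dots,\beta_{Z_M}\}$ equals $\cB$. Otherwise its
Hausdorff distance from $\cB$ is at least $\min_{k\ne l}\|\beta_k-\beta_l\|$. The
second assertion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{neg}}
\begin{proof}
Take $K$ large enough for Lemma~\ref{bad}, and work on the almost sure event used in
the proof of Theorem~\ref{pos}(a). Suppose $d_H(\hB,\cB)\to0$ along a subsequence.
After relabeling, $\hat\beta_k\to\beta_k$ for every $k$. A vector changed by
thresholding has a zero entry, while $\beta_k$ has none. So eventually
$\hat\beta_k=\tilde\beta_k$. In barycentric coordinates, \eqref{gdm} and $C\to c$ then
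give
\[
\frac{\hat\mu_k-C}{\|\hat\mu_k-C\|}\to\frac{e_k-c}{\|e_k-c\|},\qquad k=1,\dots,K .
\]
By compactness, along a further subsequence $\hat\mu_k\to c+r_k(e_k-c)$ for all $k$,
with $r_k\ge0$. By \eqref{limit} this limit minimizes $D$, contradicting
Lemma~\ref{bad}.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2015)]{awasthi}
P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and R.~Ward.
Relax, no need to round: integrality of clustering formulations.
In \emph{Innovations in Theoretical Computer Science}, pp.~191--200, 2015.
arXiv:1408.4045.

\bibitem[Blei et~al.(2003)]{blei}
D.~M. Blei, A.~Y. Ng, and M.~I. Jordan.
Latent Dirichlet allocation.
\emph{Journal of Machine Learning Research}, 3:993--1022, 2003.

\bibitem[Dettmann and Roychowdhury(2017)]{dettmann}
C.~P. Dettmann and M.~K. Roychowdhury.
Quantization for uniform distributions on equilateral triangles.
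\emph{Real Analysis Exchange}, 42(1):149--166, 2017.

\bibitem[Gonzalez(1985)]{gonzalez}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem[Gou and Long(2026)]{gou}
Y.~Gou and C.~Long.
The optimal three-point quantizer of the standard Gaussian.
arXiv:2611.36858, 2026.

\bibitem[Levrard(2015)]{levrard}
C.~Levrard.
Nonasymptotic bounds for vector quantization in Hilbert spaces.
\emph{Annals of Statistics}, 43(2):592--619, 2015.

\bibitem[Nellore and Ward(2013)]{nellore}
A.~Nellore and R.~Ward.
Recovery guarantees for exemplar-based clustering.
arXiv:1309.3256, 2013.

\bibitem[Pollard(1981)]{pollard}
D.~Pollard.
Strong consistency of $k$-means clustering.
\emph{Annals of Statistics}, 9(1):135--140, 1981.

\bibitem[Steiner(1994)]{steiner}
M.~Steiner.
The strong simplex conjecture is false.
\emph{IEEE Transactions on Information Theory}, 40(3):721--731, 1994.

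\bibitem[Tarpey(1998)]{tarpey}
T.~Tarpey.
Self-consistent patterns for symmetric multivariate distributions.
\emph{Journal of Classification}, 15(1):57--79, 1998.

\bibitem[Yurochkin and Nguyen(2016)]{gdm}
M.~Yurochkin and X.~Nguyen.
Geometric Dirichlet Means algorithm for topic inference.
In \emph{Advances in Neural Information Processing Systems}, 2016.
arXiv:1610.09034.

\bibitem[Yurochkin et~al.(2017)]{cosac}
M.~Yurochkin, A.~Guha, and X.~Nguyen.
Conic Scan-and-Cover algorithms for nonparametric topic modeling.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Yurochkin et~al.(2019)]{vlad}
M.~Yurochkin, A.~Guha, Y.~Sun, and X.~Nguyen.
Dirichlet Simplex Nest and geometric inference.
In \emph{International Conference on Machine Learning}, 2019.
arXiv:1905.11009.

\end{thebibliography}

\end{document}
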